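# On Statistically Private Equilibrium Computation in Aggregate Games over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gade, Winnicki and Bose obfuscate a distributed Nash equilibrium algorithm so that an honest-but-curious adversary, who also sees the aggregate action, cannot rule out any reassignment of costs among the honest players. We ask which probability laws for the perturbations make these reassignments almost equally likely. We consider strictly monotone games with scalar actions and bounded gradients, connected networks of at least three players, and laws that do not depend on the game. If the honest players induce a connected non-bipartite graph, a law sampled in advance by a trusted dealer gives exact convergence and arbitrarily small total variation leakage over the infinite horizon. For any other graph on two or more honest players, every law has worst-case leakage one. Players who randomize independently cannot make the leakage arbitrarily small against every single corrupted player. Finally, in generic quadratic Cournot games with an interior equilibrium, bounded nondegenerate i.i.d. perturbations with slowly decaying amplitudes reveal the assignment almost surely, up to symmetries of the network.

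## 1. Introduction

In an aggregate game, each player's cost is determined by her own action and the sum of all actions. Cournot competition is the standard example, and the production costs that define it are commercially sensitive. When players can talk only to their neighbors in a network, they can reach an equilibrium by combining gradient steps with a running estimate of the sum, as in Koshal et al. (2016). The estimates they exchange can disclose their costs.

Gade, Winnicki and Bose (2020), henceforth GWB, let each player add perturbations that sum to zero over her outgoing messages. Suppose that the honest players induce a connected non-bipartite graph. GWB prove that for every execution and every permutation of the honest players' costs, *some* perturbation sequence makes the permuted game produce the same observations.

An implementation must draw its perturbations from a probability law. The adversary can then ask whether the alternative sequence is plausible under that law, and it has infinitely many rounds of evidence. This leads to our question: **for which networks, and which laws, are permuted games statistically indistinguishable?**

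### 1.1 Our Contributions

We keep the updates and the adversary of GWB. In particular, the adversary sees the exact aggregate in every round. Games are strictly monotone with scalar actions and bounded gradients, the network is connected with $N\ge3$ players, and the law does not depend on the game.

We first show that the most natural laws fail (Theorem 1). Perturbations pass through the players' gradients and reappear in the aggregate, so they act as a probe. Consider a quadratic Cournot game with an interior equilibrium, and bounded nondegenerate i.i.d. perturbations with slowly decaying amplitudes. Under an observability condition on the network, the adversary recovers the curvature of every cost. On any network, for generic curvatures, it identifies the assignment up to automorphisms. Scaling up the noise does not help.

Our main result (Theorem 2) determines when a better law exists. If the honest graph is connected and non-bipartite, noise with one round of memory achieves any prescribed positive leakage together with exact convergence. Otherwise, if there are at least two honest players, every law has the largest possible worst-case leakage. Thus the sufficient condition of GWB is exactly the condition for statistical privacy.

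Our law needs a trusted dealer, who never sees the game. Some shared randomness is unavoidable: independent randomization always leaks at least $1/(81N^6)$ to some single player. In general our perturbations may grow over time. For strongly monotone Lipschitz games with interior equilibria and suitable polynomial step sizes, a bounded obfuscation sequence suffices (Proposition 1).

## 2. Random Obfuscation and the Lack of Privacy

We describe the game, the algorithm and the adversary, and then show that i.i.d. perturbations are not private.

### 2.1 The Networked Aggregate Game Model

Let $\mathfrak G$ be a connected undirected graph on $N\ge3$ players, with degrees $d_i$ and Laplacian $L$. Fix $0<\delta<1/(N-1)$ and put
$$W=I-\delta L,\qquad W_0=W-\tfrac1N\mathbf 1\mathbf 1^\top,\qquad \lambda=\|W_0\|<1 .$$

Player $i$ chooses $x_i$ in a compact interval $\mathcal X_i$ and pays $f_i(x_i,\bar x)$, where $\bar x=\sum_jx_j$. All the intervals contain a public starting point $x^\circ$. Her marginal cost is $g_i=\partial_1f_i+\partial_2f_i$, and $\phi(x)=(g_i(x_i,\bar x))_i$ is the gradient map.

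Fix $C>0$. Let $\mathcal C$ be the class of games in which $\phi$ is strictly monotone and each $g_i$ is continuous on $\mathcal X_i\times\mathbb R$, Lipschitz in its second argument, and bounded in absolute value by $C$. If $g_i$ grows with its second argument, as in Cournot games, we first clip that argument to a compact interval containing all feasible aggregates.

Each game in $\mathcal C$ has a unique Nash equilibrium $x^*$. It is characterized by $\phi(x^*)^\top(x-x^*)\ge0$ for all feasible $x$; see Facchinei and Pang (2003).

### 2.2 The Obfuscated Algorithm

Each edge gives two arcs. For a vector $m$ indexed by arcs, write $\mathrm{out}(m)_i=\sum_jm_{ij}$ and $\mathrm{in}(m)_i=\sum_jm_{ji}$. The perturbations $\rho^k$ are *locally balanced*, meaning that $\mathrm{out}(\rho^k)=0$. The step sizes $\alpha_k>0$ are non-increasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Starting from $v_i^0=x_i^0=x^\circ$, the algorithm of GWB is
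$$
\begin{aligned}
m^k_{ij}&=v_i^k+\rho^k_{ij}, &
\hat v_i^k&=W_{ii}v_i^k+\delta\,\mathrm{in}(m^k)_i,\\
x_i^{k+1}&=\mathrm{proj}_{\mathcal X_i}\big[x_i^k-\alpha_kg_i(x_i^k,N\hat v_i^k)\big],\qquad &
v_i^{k+1}&=\hat v_i^k+x_i^{k+1}-x_i^k .
\end{aligned}\tag{1}
$$
Their *obfuscation sequence* is $r^k=\rho^k/\alpha_k$.

Define the net perturbation $n^k=\delta\,\mathrm{in}(\rho^k)$, the increment $u^k=x^{k+1}-x^k$, and the estimation error $\xi^k=\hat v^k-\bar x^k\mathbf 1/N$. Then $\hat v^k=Wv^k+n^k$ and $n^k\in\mathbf 1^\perp$. By induction, $\xi^k\in\mathbf 1^\perp$ and
$$\xi^0=n^0,\qquad \xi^{k+1}=W_0(\xi^k+u^k)+n^{k+1}.\tag{2}$$
We also have $\|u^k\|\le C\sqrt N\alpha_k$ and $\mathrm{out}(m^k)_i=d_iv_i^k$.

An *obfuscation law* is a probability law for the whole sequence $(\rho^k)_{k\ge0}$. It is public. It may depend on the network, the algorithm's parameters and the class of games, but not on the particular game. Player $i$ is told only her own entries $\rho^k_{ij}$.

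### 2.3 Adversary Model and Privacy Definition

The adversary corrupts a set $\mathcal A$ of players, who continue to follow (1). It knows their costs and action sets. Call an arc *visible* if it has an endpoint in $\mathcal A$, and *hidden* otherwise. The *view* consists of all aggregates $\bar x^k$ and all messages on visible arcs, for $k\ge0$. It determines every variable held by a corrupted player. Let $\mathsf P_F$ be the law of the view in game $F$.

Let $\mathfrak G(\mathcal A^c)$ be the graph induced on the honest players. For a permutation $\pi$ that fixes $\mathcal A$ pointwise, let $\pi F$ be the game in which player $i$ has the cost and action set of player $\pi(i)$. The matrix $P$ of $\pi$ is defined by $(Pv)_i=v_{\pi(i)}$.

**Definition 1 (Leakage).** The leakage of an obfuscation law to $\mathcal A$ is
$$\mathrm{leak}(\mathcal A)=\sup_{F\in\mathcal C}\ \max_\pi\ \mathrm{TV}(\mathsf P_F,\mathsf P_{\pi F}),$$
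where $\mathrm{TV}\in[0,1]$ is total variation distance.

If the leakage is at most $\varepsilon$, an adversary choosing between two equally likely assignments is right with probability at most $(1+\varepsilon)/2$, even after the entire execution.

### 2.4 Privacy Breach under I.I.D. Perturbations

Call a law *memoryless* if $\rho^k=\sigma_k\zeta^k$, where:

- the $\zeta^k$ are i.i.d., bounded, centered and locally balanced;
- the covariance of $\mathrm{in}(\zeta^k)$ is positive definite on $\mathbf 1^\perp$;
- the amplitudes $\sigma_k>0$ satisfy $\sigma_k\to0$, $\sigma_{k+1}/\sigma_k\to1$ and $\alpha_k=O(\sigma_k)$.

For example, let $\mathfrak G$ be non-bipartite and let the step sizes be polynomial. In each round, let every player draw her part of $r^k$ independently and uniformly from the zero-sum vectors with entries in $[-\Delta,\Delta]$. This law is memoryless for every $\Delta>0$. Indeed, a null vector of the covariance is constant on every neighborhood, hence along even walks, hence everywhere.

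In a *quadratic Cournot game*, $f_i=c_i(x_i)-x_i(a-b\bar x)$. The slope $b>0$ is public, and $c_i$ is quadratic with curvature $s_i=c_i''\ge0$.

**Theorem 1.** *Fix a memoryless law and $\mathcal A\ne\emptyset$. Let $\mathcal B$ consist of $\mathcal A$ and its neighbors. Let $F$ be a quadratic Cournot game with an interior equilibrium.*

*(i) If no eigenvector of $L$ vanishes on all of $\mathcal B$, the adversary determines the entire vector $s$ almost surely.*

*(ii) For $s$ outside a Lebesgue null set, $\mathrm{TV}(\mathsf P_F,\mathsf P_{\pi F})=1$ unless $\pi$ is an automorphism of $\mathfrak G$ fixing $\mathcal B$ pointwise. If $\pi$ is not an automorphism, the aggregates alone distinguish the two games.*

*(iii) If $\pi$ is an automorphism that fixes $\mathcal B$ pointwise and preserves the law of $\zeta^0$, then $\mathsf P_F=\mathsf P_{\pi F}$.*

This does not contradict GWB. In case (ii) their alternative perturbation sequences exist, but they almost surely fall in a set of probability zero.

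## 3. Our Obfuscation Law and Its Properties

Under a memoryless law, the statistics of a player's estimation error depend on her position in the graph. Our design makes these errors nearly exchangeable. It then masks the messages with a second noise that has no effect on the iterates.

Let $Tm=(\mathrm{out}(m),\mathrm{in}(m))$, and let $T^\dagger$ be the pseudoinverse of $T$. The next fact is the rank computation of GWB.

**Lemma 1.** *On a connected non-bipartite graph, the range of $T$ is $\{(p,q):\mathbf 1^\top p=\mathbf 1^\top q\}$.*

The *bump law* on a Euclidean space has density proportional to $(1-\|z\|^2)_+^2$.

> **Algorithm 1: Sampling the perturbations** ($\mathfrak G$ non-bipartite)
>
> **Input:** positive amplitudes $\sigma_k\downarrow0$ and $\tau_k$. Put $z^{-1}=0$ and $\sigma_{-1}=\sigma_0$.
>
> For $k\ge0$, the dealer does the following.
>
> 1. Draw fresh independent $z^k\in\mathbf 1^\perp$ and $\kappa^k\in\ker T$ from the bump laws.
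> 2. Set $n^k=\sigma_kz^k-\sigma_{k-1}Wz^{k-1}$.
> 3. Set $\rho^k=T^\dagger(0,n^k/\delta)+\tau_k\kappa^k$, and privately give each player her entries.

By Lemma 1, $\rho^k$ is locally balanced and has net perturbation $n^k$. The dealer needs neither the game nor $\mathcal A$, and receives no messages.

**Theorem 2.** *In the model of Section 2, the following hold.*

*(a) Let $\mathfrak G$ be non-bipartite and $\varepsilon>0$. There are amplitudes in Algorithm 1 for which $x^k\to x^*$ on every sample path of every game in $\mathcal C$, and $\mathrm{leak}(\mathcal A)\le\varepsilon$ for every $\mathcal A$ such that $\mathfrak G(\mathcal A^c)$ is connected and non-bipartite.*

*(b) If $|\mathcal A^c|\ge2$ and $\mathfrak G(\mathcal A^c)$ is disconnected or bipartite, then $\mathrm{leak}(\mathcal A)=1$ for every obfuscation law.*

*(c) If the players' perturbation sequences are mutually independent, then $\mathrm{leak}(\{j\})\ge1/(81N^6)$ for some player $j$.*

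Parts (b) and (c) allow arbitrary dependence over time, and assume neither bounded noise nor convergence. We do not expect the constant in (c) to be sharp.

The memory term in step 2 matters. Suppose it is deleted and the $\sigma_k$ satisfy the conditions of Section 2.4. The aggregates are then those of a memoryless law, whatever the $\tau_k$ are, so Theorem 1(ii) exposes every permutation that is not an automorphism.

GWB prove convergence for bounded obfuscation sequences. With more regularity, our law can be kept in that regime.

**Proposition 1.** *Let $\mathfrak G$ be non-bipartite and $\alpha_k=(k+1)^{-q}$ with $\frac12<q<1$. Fix $\mu,\bar L,\varepsilon>0$ and $p\ge2$. Restrict $\mathcal C$ to games with an interior equilibrium in which $\phi$ is $\mu$-strongly monotone and $\bar L$-Lipschitz, and each $g_i$ is $\bar L$-Lipschitz in its second argument. Then Theorem 2(a) holds with a uniformly bounded sequence $r^k$ and with $\|x^k-x^*\|=O(\alpha_k^p)$.*

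**Comparison with Differentially Private Algorithms.** The algorithm of Ye et al. (2022) trades accuracy for privacy. Wang and Nedić (2024) and Meng and Ma (2026) obtain exact convergence with infinite-horizon guarantees, for pairs of costs that behave alike near the equilibrium. Theorem 2(a) allows exchanged costs that differ everywhere, and tolerates exact observation of the aggregate. Those works protect against an eavesdropper on every link, so the guarantees are not nested.

**Comparison with Correlated Noise.** Locally balanced perturbations come from Gade and Vaidya (2018). Gupta et al. (2021) prove statistical privacy for zero-sum masks in distributed optimization. The closest quantitative result for games is that of Lin et al. (2024), who combine a constant Kullback–Leibler privacy bound with sublinear expected regret in online aggregate games. For the static problem, we obtain arbitrarily small leakage with pathwise convergence, and a matching necessary condition on the graph.

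In decentralized learning, Allouah et al. (2024) use pairwise cancelling noise. Biswas et al. (2025) use uncoordinated noise that cancels over closed neighborhoods, an update that Theorem 2(c) does not cover. Withdrawing the previous round's noise is an idea found in Mo and Murray (2017), and Bellet et al. (2025) design temporal correlations for gossip. To our knowledge, using memory to make estimation errors exchangeable is new.

**Comparison with Cryptographic Methods.** A dealer of input-independent randomness is a standard resource (Beaver, 1997), and with it one could run a general secure computation protocol. Our results concern what the unmodified updates (1) can achieve, with one number per arc per gradient step.

**Comparison with Identification Attacks.** Theorem 1 uses correlation analysis from system identification (Ljung, 1999) and the classical eigenvector test for observability. Liu et al. (2019) apply system identification to eavesdropping on distributed linear equation solvers. In our attack, the privacy mechanism itself supplies the excitation.

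## 4. An Example

Place ten players on a ring, and join each to the two nearest players on either side. Let $\delta=1/10$, $\alpha_k=(k+1)^{-0.51}$ and $\mathcal X_i=[0,5]$. The price is $6-\bar x/10$, and $c_i(x)=s_ix^2/2$ with $s_i\in[1,2]$. The equilibrium price lies between $3$ and $4.1$, and $x_i^*$ equals that price divided by $s_i+0.1$. The equilibrium is therefore interior.

Suppose one player is corrupted. Then $\mathcal B$ consists of five consecutive nodes. The eigenvalue equation of $L$ determines each entry of an eigenvector from the previous four, so no eigenvector vanishes on $\mathcal B$. Under the uniform law of Section 2.4, this player recovers all nine other cost functions exactly, for every $\Delta$.

Deleting up to three nodes leaves a connected graph containing three consecutive nodes, and hence a triangle. By Proposition 1, a single bounded law protects this family of games against all such coalitions, with leakage as small as desired.

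Deleting $\{1,4,7,10\}$ leaves the path $2,3,5,6,8,9$. The honest players remain connected, yet by Theorem 2(b) every law has leakage one over $\mathcal C$.

## 5. Proofs

### 5.1 Proving Algorithm 1 Is Private

*Proof of Lemma 1.* A pair $(p,q)$ is orthogonal to the range of $T$ exactly when $p_i+q_j=0$ on every arc $(i,j)$. This forces $p$ to agree at the ends of every even walk. Any two nodes are joined by such a walk, so $(p,q)$ is a multiple of $(\mathbf 1,-\mathbf 1)$. ∎

The next lemma is a standard Hellinger affinity argument.

**Lemma 2.** *Let $z^k$ be i.i.d. with the bump law in dimension $n$. Let $y^k=z^k+h_k(y^0,\dots,y^{k-1})$, where $\|h_k\|\le\theta_k$ almost surely for constants $\theta_k$. The laws of the sequences $y$ and $z$ are within total variation distance $\big(\frac{n+4}2\sum_k\theta_k^2\big)^{1/2}$.*

*Proof.* By truncation, assume the bounds on $h_k$ hold everywhere. Let $\psi$ be the square root of the density. It is radial and Lipschitz, and polar integration gives
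$$\int(\partial_1\psi)^2=\frac{4/(n(n+2))}{8/(n(n+2)(n+4))}=\frac{n+4}2 .$$
Hence
$$\int\psi(z)\psi(z-h)\,dz=1-\tfrac12\|\psi-\psi(\cdot-h)\|_{L^2}^2\ge1-\tfrac{n+4}4\|h\|^2 .$$
On a finite horizon, integrate the square root of the product of the two joint densities, last variable first. The resulting affinity $H$ is at least $1-\frac{n+4}4\sum\theta_k^2$. Now use $\mathrm{TV}\le\sqrt{2(1-H)}$ and let the horizon grow. ∎

Substituting step 2 of Algorithm 1 into (2) gives
$$\xi^k=\sigma_kz^k+w^k,\qquad w^0=0,\qquad w^{k+1}=W_0(w^k+u^k).\tag{3}$$
In particular, the iterates do not depend on $\kappa$.

**Lemma 3.** *Let $\mathfrak G(\mathcal A^c)$ be connected and non-bipartite. Suppose that $\|w^k\|+\|u^k\|\le\omega_k$ on every sample path of $F$ and of $\pi F$, for constants $\omega_k$. Then*
$$\mathrm{TV}(\mathsf P_F,\mathsf P_{\pi F})\le\Lambda\Big(\sum_k\frac{\omega_k^2}{\sigma_k^2}\Big)^{1/2}+\Lambda\Big(\sum_k\frac{\sigma_{k-1}^2}{\tau_k^2}\Big)^{1/2},\tag{4}$$
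*where $\Lambda\ge1$ depends only on $\mathfrak G$ and $\delta$.*

*Proof.* We may assume $\omega_k\le\sigma_k$ for all $k$, since otherwise (4) is trivial. Constants below depend only on $\mathfrak G$ and $\delta$, after maximizing over the finitely many sets $\mathcal A$. Put $U=(\bar x^k,(\hat v_j^k)_{j\in\mathcal A})_{k\ge0}$.

*Step 1: the messages add little to $U$.* Write
$$m^k=\frac{\bar x^k}N\mathbf 1+\nu^k+\tau_k\kappa^k,\qquad \nu_{ij}^k=v_i^k-\frac{\bar x^k}N+\big[T^\dagger(0,n^k/\delta)\big]_{ij}.$$
The vector $v^k-\bar x^k\mathbf 1/N$ vanishes for $k=0$. For $k\ge1$ it is the projection of $\xi^{k-1}+u^{k-1}$ onto $\mathbf 1^\perp$. Both this vector and $n^k$ have norm at most $2\sigma_{k-1}$, so $\|\nu^k\|=O(\sigma_{k-1})$.

Let $T_{\mathcal A}$ consist of the rows of $T$ belonging to corrupted players, and let $Q=T_{\mathcal A}^\dagger T_{\mathcal A}$. The vector $T_{\mathcal A}\nu^k=T_{\mathcal A}(m^k-\bar x^k\mathbf 1/N)$ is determined by $\bar x^k$ and by $v_j^k,\hat v_j^k$ for $j\in\mathcal A$. By (1), $Q\nu^k$ is therefore a function of $U$ and the corrupted players' data.

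For any arc vector $\nu$, the pair $T(\nu-Q\nu)$ is supported on $\mathcal A^c$, and its two parts have equal sums. By Lemma 1 for $\mathfrak G(\mathcal A^c)$, it equals $T\nu'$ for some $\nu'$ supported on hidden arcs and depending linearly on $\nu$. Put $B\nu=\nu-Q\nu-\nu'\in\ker T$. On visible arcs, $m^k$ agrees with
$$\frac{\bar x^k}N\mathbf 1+Q\nu^k+\tau_k\big(\kappa^k+B\nu^k/\tau_k\big).$$
Condition on the sequence $z$, which fixes every $\nu^k$, and apply Lemma 2 in $\ker T$. Deleting the terms $B\nu^k/\tau_k$ changes the law of the view by $O\big((\sum\sigma_{k-1}^2/\tau_k^2)^{1/2}\big)$. The modified view is a function of $U$ and the independent sequence $\kappa$. This function is the same for $F$ and $\pi F$.

*Step 2: the law of $U$ is nearly invariant.* Put $y^k=\xi^k/\sigma_k$. Then
$$x_i^{k+1}=\mathrm{proj}_{\mathcal X_i}\big[x_i^k-\alpha_kg_i(x_i^k,\bar x^k+N\sigma_ky_i^k)\big],\qquad \hat v_i^k=\frac{\bar x^k}N+\sigma_ky_i^k .$$
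This recursion does not involve the graph. It defines a map $U=\Phi_F(y)$ satisfying $\Phi_{\pi F}(Py)=\Phi_F(y)$.

It also shows that $w^k$ is a function of $y^0,\dots,y^{k-1}$. Since $y^k=z^k+w^k/\sigma_k$, Lemma 2 lets us replace $y$ by $z$ in either game, at a cost of $O\big((\sum\omega_k^2/\sigma_k^2)^{1/2}\big)$. The sequences $Pz$ and $z$ have the same law, so $\Phi_F(z)$ and $\Phi_{\pi F}(z)$ have the same law. The triangle inequality gives (4). ∎

*Proof of privacy in Theorem 2(a).* By (3), we can take
$$\omega_k=C\sqrt N\sum_{t\le k}\lambda^{k-t}\alpha_t .\tag{5}$$
This sequence is square summable by Young's convolution inequality. Put $\Omega_k=\sum_{t\ge k}\omega_t^2$, and choose
$$\sigma_k=\sigma\,\Omega_k^{1/4},\qquad \tau_k=\tau(k+1)\sigma_{k-1}.$$
Then $\sigma_k\downarrow0$. Since $\omega_k^2/\sqrt{\Omega_k}\le2(\sqrt{\Omega_k}-\sqrt{\Omega_{k+1}})$, the two sums in (4) are at most $2\sqrt{\Omega_0}/\sigma^2$ and $2/\tau^2$. Take $\sigma$ and $\tau$ large. ∎

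### 5.2 Proving Convergence to the Nash Equilibrium

Algorithm 1 has $\|n^k\|\le2\sigma_{k-1}\to0$, so the next lemma completes Theorem 2(a). Write $E_k=\|x^k-x^*\|$ and $g^k=(g_i(x_i^k,N\hat v_i^k))_i$.

**Lemma 4.** *On any sample path with $n^k\to0$, we have $\xi^k\to0$ and $x^k\to x^*$.*

*Proof.* Since $u^k\to0$, (2) gives $\xi^k\to0$, and so $g^k-\phi(x^k)\to0$. Projection is non-expansive, so
$$E_{k+1}^2\le E_k^2-2\alpha_k\big[\phi(x^k)^\top(x^k-x^*)-o(1)\big].$$
Fix $\eta>0$. By strict monotonicity and compactness, there is $c>0$ with $\phi(x)^\top(x-x^*)\ge c$ for all feasible $x$ satisfying $\|x-x^*\|\ge\eta$. For large $k$, therefore, $E_k\ge\eta$ implies $E_{k+1}^2\le E_k^2-c\alpha_k$. Because $\sum\alpha_k=\infty$, we have $E_k<\eta$ infinitely often. For large $k$, $E_k<\eta$ implies $E_{k+1}<2\eta$. Thus $\limsup E_k\le2\eta$. ∎

*Proof of Proposition 1.* Take $\sigma_k=\sigma\alpha_k^p$ with $\sigma\ge1$, and $\tau_k=\tau\alpha_k$. Then $r^k$ is uniformly bounded. Interiority gives $\phi(x^*)=0$. Once $\alpha_k\le\mu/\bar L^2$, we have
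$$
\begin{aligned}
E_{k+1}&\le(1-\mu\alpha_k/2)E_k+\alpha_kN\bar L(\sigma_k+\|w^k\|),\\
\|u^k\|&\le\alpha_k\bar L\big(E_k+N\sigma_k+N\|w^k\|\big),\\
\|w^{k+1}\|&\le\lambda\|w^k\|+\|u^k\|.
\end{aligned}
$$
Suppose that, for some $D\ge1$,
$$\|w^k\|\le D\sigma_k,\qquad E_k\le(8N\bar L/\mu)D\sigma_k .\tag{6}$$
Then
$$\|w^{k+1}\|\le(\lambda+O(\alpha_k))D\sigma_k,\qquad E_{k+1}\le(1-\mu\alpha_k/4)(8N\bar L/\mu)D\sigma_k .$$
Since $\sigma_{k+1}/\sigma_k=1-o(\alpha_k)$, the bounds (6) propagate from some index $k_0$ that does not depend on $D$, $\sigma$ or the game. At $k_0$ we have $E_{k_0}\le C\sqrt N/\mu$, and (5) bounds $\|w^{k_0}\|$. So one value of $D$ works for all $\sigma\ge1$ and all games in the class. This proves the rate.

It follows that $\|u^k\|=O(\alpha_k\sigma_k)$ for all $k$, uniformly in $\sigma\ge1$ and in the game. By (3),
$$\|w^k\|+\|u^k\|\le\sum_{t\le k}\lambda^{k-t}\|u^t\|\le D'\alpha_k\sigma_k$$
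for a uniform constant $D'$. Use the minimum of this bound and (5) in Lemma 3. The first sum in (4) becomes $\sum_k\min\{\omega_k^2/\sigma_k^2,\,D'^2\alpha_k^2\}$, which tends to zero as $\sigma\to\infty$ by dominated convergence. The second sum is $O(\sigma^2/\tau^2)$ because $p\ge2$. Choose $\sigma$ large, and then $\tau$ large. ∎

### 5.3 Proving the Lower Bounds

Translate actions so that $x^\circ=0$. Put $\gamma=\min\{C/6,\,1/(2\alpha_0)\}$ and $h=\gamma\alpha_0$. For $\theta\in[1,2]^N$ and $p^0,p^1\in\mathbb R^N$, consider the two-round experiment
$$v^0=0,\qquad \hat v^0=n^0,\qquad v^1=n^0+h\theta,\qquad \hat v^1=Wv^1+n^1,$$
with messages $m_{ij}^k=v_i^k+\rho_{ij}^k$. Let $O(\theta,p^0,p^1)$ consist of its visible messages and the two numbers $Y^k=(p^k)^\top\hat v^k$, $k=0,1$. The next lemma shows that suitable games report these numbers through the aggregate.

**Lemma 5.** *For every $\pi$ fixing $\mathcal A$ pointwise, the laws of $O(\theta,p^0,p^1)$ and $O(P\theta,Pp^0,Pp^1)$ are within total variation distance $\mathrm{leak}(\mathcal A)$.*

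*Proof.* Let $\psi_i$ be the affine function with $\psi_i(0)=p_i^0$ and $\psi_i(h\theta_i)=p_i^1$. For $\beta>0$, take $\mathcal X_i=[-3,3]$ and
$$g_i(x,y)=\gamma(x-\theta_i)+\beta\,\psi_i(x)\sin(\beta y/N).$$
This is the marginal cost of $f_i(x,y)=\int_0^xg_i(t,y-x+t)\,dt$. For small $\beta$ the game lies in $\mathcal C$, because $|g_i|\le5\gamma+O(\beta)$ and $\phi$ has Jacobian $\gamma I+O(\beta)$. Permuting the game permutes $(\theta,p^0,p^1)$.

The first two gradient steps end within $O(\beta)$ of $[0,2]^N$, so neither projection acts. For $k=0,1$, the adversary can thus compute
$$\frac1{\beta^2}\Big[\frac{\bar x^k-\bar x^{k+1}}{\alpha_k}-\gamma(\bar x^k-\mathbf 1^\top\theta)\Big]=\sum_i\psi_i(x_i^k)\frac{\sin(\beta\hat v_i^k)}\beta .$$
The left side is the same function of the view in both games. Fix the perturbations and let $\beta\to0$. Then $x^1\to h\theta$, so these two numbers and the visible messages converge to $O(\theta,p^0,p^1)$. The same holds for the permuted game. Total variation is lower semicontinuous under weak convergence, which proves the claim. ∎

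*Proof of Theorem 2(b).* Choose $S,S'\subseteq\mathcal A^c$ and players $I\in S$, $J\in\mathcal A^c\setminus S$ as follows.

- If the honest graph is disconnected, let $S=S'$ be a component, and take any such $I,J$.
- If it is connected and bipartite, take an honest edge $\{I,J\}$, labeled so that $d_J\ge2$. This is possible because $\mathfrak G$ is connected and $N\ge3$. Let $S\ni I$ and $S'\ni J$ be the two sides.

In both cases, a hidden arc ends in $S$ exactly when it starts in $S'$. Hidden messages therefore cancel in
$$\ell=\delta\sum_{i\in S}\mathrm{in}(m^1)_i-\delta\sum_{i\in S'}\mathrm{out}(m^1)_i=\mathbf 1_S^\top\hat v^1-c^\top v^1,$$
where $c_i=W_{ii}\mathbf 1_S(i)+\delta d_i\mathbf 1_{S'}(i)$.

Apply Lemma 5 with $p^0=c$, $p^1=\mathbf 1_S$ and the transposition of $I$ and $J$. Consider the statistic
$$V=Y^1-Y^0-hc^\top\theta-\ell .$$
In the original experiment, $V=0$. In the permuted experiment, $Y^0+hc^\top\theta=(Pc)^\top v^1$ and $Y^1=(P\mathbf 1_S)^\top\hat v^1$. Let $e=e_J-e_I$ be the difference of the two unit vectors. Then
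$$V=e^\top\hat v^1-(c_I-c_J)e^\top v^1=\big(\chi^\top n^0+e^\top n^1\big)+h\,\chi^\top P\theta,\qquad \chi=We-(c_I-c_J)e .$$

We claim that $\chi\ne0$. In the disconnected case $c=\mathbf 1_S$, so $\chi=-\delta Le\ne0$. In the bipartite case $\chi_I=\delta(1-d_J)\ne0$.

The law of $\chi^\top n^0+e^\top n^1$ does not depend on $\theta$ and has at most countably many atoms. We can therefore choose $\theta$ so that $V\ne0$ almost surely in the permuted experiment. The two experiments are then mutually singular, and Lemma 5 gives $\mathrm{leak}(\mathcal A)=1$. ∎

For part (c), we show that a player can detect the effect of her own perturbations unless there is almost no noise.

**Lemma 6.** *Let $X^{(1)},\dots,X^{(N)}$ be independent random vectors in $\mathbf 1^\perp$ with $X^{(j)}_j=0$. Let $S$ be their sum plus a constant vector. Suppose that for all distinct $j,I,J$, the laws of $(X^{(j)},S_I)$ and $(X^{(j)},S_J)$ are within total variation distance $\epsilon$. Then $S$ takes some value with probability at least $1-4N^3\epsilon$.*

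*Proof.* Subtract an independent copy of each $X^{(j)}$ to get a symmetric vector $D^{(j)}$, and put $D=\sum_jD^{(j)}$. The laws of $(D^{(j)},D_I)$ and $(D^{(j)},D_J)$ are within $2\epsilon$. Define
$$\varphi_{jI}=\mathbb E[\operatorname{sgn}D_I\mid D^{(j)}],\qquad \operatorname{sgn}0=0 .$$
Testing against the sign of $\varphi_{jI}-\varphi_{jJ}$ gives $\mathbb E|\varphi_{jI}-\varphi_{jJ}|\le4\epsilon$ for distinct $j,I,J$.

By symmetry and independence, $\varphi_{jI}$ is an odd non-decreasing function of $D_I^{(j)}$. If $D_I^{(j)}\ne0$, then $I\neq j$, and some $J\notin\{j,I\}$ has $D_J^{(j)}$ of the opposite sign. For that $J$, we have $|\varphi_{jI}|\le|\varphi_{jI}-\varphi_{jJ}|$. Summing over $J$ gives $\mathbb E|\varphi_{jI}|\le4N\epsilon$ for all $j$ and $I$.

We use the Poincaré inequality on the cube (O'Donnell, 2014, Chapter 2). For a real function $f$ of independent uniform signs $\varsigma_j$, it states that $\operatorname{Var}f\le\sum_j\mathbb E(\partial_jf)^2$, where $\partial_jf=\frac12(f|_{\varsigma_j=1}-f|_{\varsigma_j=-1})$.

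Fix $I$, condition on the magnitudes $|D_I^{(j)}|$, and take $f=\operatorname{sgn}\sum_j\varsigma_j|D_I^{(j)}|$. This function is odd and satisfies $0\le\partial_jf\le1$. Hence $\mathbb Ef^2\le\sum_j\mathbb E\,\partial_jf=\sum_j\mathbb E[\varsigma_jf]$. Removing the conditioning gives
$$\Pr(D_I\ne0)\le\sum_j\mathbb E\big[\operatorname{sgn}D_I^{(j)}\operatorname{sgn}D_I\big]\le\sum_j\mathbb E|\varphi_{jI}|\le4N^2\epsilon .$$
So two independent copies of $S$ agree with probability at least $1-4N^3\epsilon$. That probability is at most $\max_v\Pr(S=v)$. ∎

*Proof of Theorem 2(c).* Let $\varepsilon=\max_j\mathrm{leak}(\{j\})$. In round $k$, put $X_i^{(j)}=\delta\rho_{ji}^k$, with zero entries off the neighbors of $j$. These vectors are independent and sum to $n^k$. Each $X^{(j)}$ is determined by the messages that $j$ sends.

For distinct $j,I,J$, apply Lemma 5 with $\mathcal A=\{j\}$, $\theta=\mathbf 1$, $p^0=p^1=e_I$ and the transposition of $I$ and $J$. In round $0$, this gives the hypothesis of Lemma 6 for $S=n^0$. So $n^0$ equals a constant except with probability at most $\varepsilon_0=4N^3\varepsilon$.

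In round $1$, replace $n^0$ by that constant in $\hat v^1=Wn^0+h\mathbf 1+n^1$. Lemma 6 now applies with $\epsilon=\varepsilon+2\varepsilon_0\le9N^3\varepsilon$. So $n^1$ equals a constant except with probability at most $\varepsilon_1=36N^6\varepsilon$.

Take an arc $(I,j)$ and a third player $J$. The variable $\delta\rho_{Ij}^1$ is an independent summand of $n_j^1$, so its largest atom is at least as large as that of $n_j^1$. Consequently
$$m_{Ij}^1=n_I^0+h\theta_I+\rho_{Ij}^1$$
equals $h\theta_I$ plus a fixed constant, except with probability at most $\varepsilon_0+\varepsilon_1$. Apply Lemma 5 once more with $\theta_I\ne\theta_J$ to get $\varepsilon\ge1-2(\varepsilon_0+\varepsilon_1)$. Therefore $1\le(1+8N^3+72N^6)\varepsilon\le81N^6\varepsilon$. ∎

### 5.4 Proving Theorem 1

*Step 1: the normalized error becomes stationary.* By Lemma 4 and interiority, $g^k\to0$, and projection and clipping are eventually inactive. For large $k$, therefore, $u^k=-\alpha_kg^k=o(\sigma_k)$.

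Put $y^k=\xi^k/\sigma_k$ and $\eta^k=\delta\,\mathrm{in}(\zeta^k)$. Since $\lambda\sigma_k/\sigma_{k+1}\to\lambda<1$, (2) shows that $y^k$ is bounded, and then that $y^{k+1}=W_0y^k+\eta^{k+1}+o(1)$. Extend $\zeta$ to an i.i.d. sequence on $\mathbb Z$. Then
$$y^k=Z^k+o(1),\qquad Z^k=\sum_{t\ge0}W_0^t\eta^{k-t}.$$
The process $(Z^k,\zeta^k)$ is bounded, centered, stationary and ergodic. The covariance $\Sigma$ of $Z^k$ dominates that of $\eta^k$, so $\ker\Sigma=\mathbb R\mathbf 1$. For $t\ge0$, we have $\mathbb E[Z^{k+t}(Z^k)^\top]=W^t\Sigma$, which tends to zero as $t\to\infty$.

*Step 2: the aggregate reports a weighted error.* For large $k$,
$$g^{k+1}-g^k=(\operatorname{diag}(s)+bI)u^k+bN(\hat v^{k+1}-\hat v^k).\tag{7}$$
From the aggregates, the adversary computes
$$G_k=\frac{\bar x^k-\bar x^{k+1}}{\alpha_k},\qquad H_k=\frac{G_k-G_{k+1}}{\alpha_k}-b(N+1)G_k,\qquad M_k=\frac{H_k-H_{k-1}}{bN\sigma_k}.$$
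Eventually $G_k=\mathbf 1^\top g^k$. Multiplying (7) by $\mathbf 1^\top$ and using $\mathbf 1^\top\hat v^k=\bar x^k$ gives $H_k=s^\top g^k$. Multiplying (7) by $s^\top$ then gives
$$M_k=s^\top(Z^k-Z^{k-1})+o(1).$$

*Step 3: correlations.* Put $R(t)=s^\top W^t\Sigma s$. By the ergodic theorem, for $t\ge1$ the time averages of $M_{k+t}M_k$ converge almost surely to $2R(t)-R(t+1)-R(t-1)$. A sequence tending to zero is determined by its second differences. Hence the aggregates determine
$$s^\top\Sigma s\quad\text{and}\quad s^\top W\Sigma s.\tag{8}$$

Each $i\in\mathcal B$ sends messages on some visible arc $(i,j)$. The adversary computes
$$K_i^k=\frac{m_{ij}^{k+1}-\bar x^k/N}{\sigma_k}=Z_i^k+\zeta_{ij}^{k+1}+o(1).$$
For $t\ge0$, the variable $\zeta^{k+t+1}$ is centered and independent of $(Z^k,Z^{k-1})$. The time averages of $K_i^{k+t}M_k$ therefore converge almost surely to $\big((W^t-W^{t+1})\Sigma s\big)_i$. By telescoping, the view determines
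$$(W^t\Sigma s)_i\qquad\text{for all }i\in\mathcal B,\ t\ge0.\tag{9}$$

*Part (i).* The vectors $v$ with $(W^tv)_i=0$ for all $i\in\mathcal B$ and $t\ge0$ form a $W$-invariant subspace. If it were nonzero, it would contain an eigenvector of $L$ vanishing on $\mathcal B$. Hence (9) determines $\Sigma s$, and so determines $s$ up to a multiple of $\mathbf 1$. The curvature of one corrupted player fixes that multiple.

*Part (ii).* The game $\pi F$ has curvature vector $Ps$. If any quantity in (8) or (9) differs between $s$ and $Ps$, the two laws are mutually singular. These quantities are polynomials in $s$, so each one either differs for almost every $s$ or agrees identically.

Suppose both forms in (8) agree identically. The first gives $P^\top\Sigma P=\Sigma$, so $P$ commutes with $\Sigma$. Put $E=P^\top WP-W$, a symmetric matrix with $E\mathbf 1=0$. The second form gives $E\Sigma+\Sigma E=0$. Multiplying by $E$ and taking traces yields $\operatorname{tr}(E\Sigma E)=0$, so $\Sigma E=0$. The columns of $E$ lie in both $\mathbb R\mathbf 1$ and $\mathbf 1^\perp$. Thus $E=0$, and $\pi$ is an automorphism. This argument used only the aggregates.

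Suppose that (9) with $t=0$ also agrees identically. Then $\Sigma(P^\top e_i-e_i)=0$ for every $i\in\mathcal B$, which forces $\pi(i)=i$. A finite union of null sets, one for each other permutation, proves (ii).

*Part (iii).* Run $\pi F$ with the perturbations $\rho^k_{\pi(i)\pi(j)}$, which have the original law. The resulting execution is that of $F$, relabeled by $\pi$. Both endpoints of every visible arc lie in $\mathcal B$, so the view is unchanged. ∎

## 6. Conclusions

For game-independent obfuscation laws and at least two honest players, the infimum of the worst-case leakage of the GWB algorithm is zero when the honest graph is connected and non-bipartite, and one otherwise. Memoryless noise lets the adversary identify costs, while one round of suitably correlated memory hides their assignment without affecting the limit.

Several questions remain open. We do not know whether the bound for independent players can be raised to one, or whether perturbations that depend on a player's own state can replace the dealer. Our attack is asymptotic and uses exact aggregates, and its performance with finitely many noisy observations remains to be determined.

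## References

Allouah, Y., Koloskova, A., El Firdoussi, A., Jaggi, M., and Guerraoui, R. (2024). The privacy power of correlated noise in decentralized learning. *ICML*. arXiv:2405.01031.

Beaver, D. (1997). Commodity-based cryptography. *STOC*.

Bellet, A., et al. (2025). Unified privacy guarantees for decentralized learning via matrix factorization. arXiv:2510.17480.

Biswas, S., Frey, D., Gaudel, R., Kermarrec, A.-M., Lerévérend, D., Pires, R., Sharma, R., and Taïani, F. (2025). Low-cost privacy-preserving decentralized learning. *Proceedings on Privacy Enhancing Technologies*. arXiv:2403.11795.

Facchinei, F., and Pang, J.-S. (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer.

Gade, S., and Vaidya, N. H. (2018). Private optimization on networks. *American Control Conference*.

Gade, S., Winnicki, A., and Bose, S. (2020). On privatizing equilibrium computation in aggregate games over networks. *IFAC-PapersOnLine*, 53(2), 3272–3277. arXiv:1912.06296.

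Gupta, N., Gade, S., Chopra, N., and Vaidya, N. H. (2021). Preserving statistical privacy in distributed optimization. *IEEE Control Systems Letters*, 5(3).

Koshal, J., Nedić, A., and Shanbhag, U. V. (2016). Distributed algorithms for aggregative games on graphs. *Operations Research*, 64(3).

Lin, Y., Liu, K., Han, D., and Xia, Y. (2024). Statistical privacy-preserving online distributed Nash equilibrium tracking in aggregative games. *IEEE Transactions on Automatic Control*, 69, 323–330.

Liu, Y., Wu, J., Manchester, I. R., and Shi, G. (2019). Dynamical privacy in distributed computing, Part I: Privacy loss and PPSC mechanism. arXiv:1902.06966.

Ljung, L. (1999). *System Identification: Theory for the User*, 2nd ed. Prentice Hall.

Meng, Q., and Ma, Q. (2026). Dual privacy guarantees for distributed Nash equilibrium seeking in aggregative games. arXiv:2605.26931.

Mo, Y., and Murray, R. M. (2017). Privacy preserving average consensus. *IEEE Transactions on Automatic Control*, 62(2).

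O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Wang, Y., and Nedić, A. (2024). Differentially private distributed algorithms for aggregative games with guaranteed convergence. *IEEE Transactions on Automatic Control*. arXiv:2209.01486.

Ye, M., Hu, G., Xie, L., and Xu, S. (2022). Differentially private distributed Nash equilibrium seeking for aggregative games. *IEEE Transactions on Automatic Control*, 67, 2451–2458.
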